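# The Optimal Size of Non-Parametric Path Decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A path decomposition writes $\mathrm{Cov}(X,Y)$ as a sum over the open paths of a causal diagram. Adding the terms of the paths through a variable measures how much that variable accounts for. We determine, up to polynomial factors, the best possible worst-case bound on these totals when $X,Y\in[0,1]$ and the $n$ other variables have unrestricted domains. Consider any decomposition that sums to the covariance, vanishes on paths unable to transmit a change, and is linear in the mechanisms of $X$ and of $Y$. On a Markovian diagram with $n$ confounders, it gives one confounder a total of magnitude at least $(2/\sqrt3)^{n-1}/8$ in some model with binary $X$ and $Y$. Conversely, in every semi-Markovian diagram where $Y$ is not an ancestor of $X$, averaging the decomposition of Zhang and Bareinboim (2018) over a suitable random order attains the rate $(2/\sqrt3)^n$, up to a factor polynomial in the size of the diagram. With fixed orders, its worst case is $\Omega(2^n)$. For causal paths, the optimal rate among decompositions that are also monotone is $\Theta(n)$.

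## 1 INTRODUCTION

Path analysis explains an association by dividing it among the routes that connect two variables [Wright, 1934]. A diagram can have exponentially many routes, so an analyst will usually want totals. For instance, an auditor of hiring decisions may ask how much of the covariance between a protected attribute $X$ and a decision $Y$ passes through an applicant's place of birth $W_1$.

Suppose that $W_1$ affects education $W_2$, and that both affect $X$ and $Y$. The answer is then the sum of the terms of three paths:

$$X\leftarrow W_1\to Y,\qquad X\leftarrow W_1\to W_2\to Y,\qquad X\leftarrow W_2\leftarrow W_1\to Y.$$

Variation that reaches both $X$ and $Y$ through $W_2$ is charged instead to $X\leftarrow W_2\to Y$, even if it originates in $W_1$. In linear models this accounting is well behaved. If every equation is affine and maps inputs in $[0,1]$ into $[0,1]$, the absolute values of Wright's terms sum to at most $1/4$ (Appendix 2.1).

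Non-parametric path-specific effects go back to [Pearl, 2001; Avin *et al.*, 2005]. The work closest to ours is [Zhang and Bareinboim, 2018], which decomposes the covariance over all causal and spurious paths of an arbitrary structural causal model. Its terms depend on an order over the paths, as is usual with several mediators [Daniel *et al.*, 2015]. Averaging over orders gives random-order values [Weber, 1988], including the Shapley value and the depth-first average used in Shapley Flow [Wang *et al.*, 2021]. Plečko and Bareinboim [2023] divide spurious variation among exogenous sources. Recent work proposes further path-wise attributions [Buleshnyi *et al.*, 2026] and examines the magnitude and sign of particular estimands [Le *et al.*, 2026]. We know of no earlier bound on path totals that applies to every definition of the terms satisfying basic axioms.

This paper asks how small the totals can be kept when $X,Y\in[0,1]$ and the other domains are unrestricted. We consider *admissible* decompositions, which satisfy additivity, a null property and linearity (Def. 2). Our contributions are:

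1. For causal paths, we give a random order that keeps the total of every mediator at most $n/2$ in magnitude. This is optimal up to a constant among monotone admissible decompositions (Thm. 1). Fixed, uniform and depth-first orders all have exponential worst cases.
2. For any set of spurious paths, we show that a factorization norm of the diagram determines the optimal bound up to a polynomial factor (Thms. 2-3).
3. For the total through a variable, we show that the optimal exponential rate is $(2/\sqrt3)^n\approx1.155^n$ (Thm. 4). The decomposition of Zhang and Bareinboim can thus be improved exponentially, but no admissible decomposition has a polynomial bound.

The tools come from other fields. The spurious lower bound uses Grothendieck's theorem as an obstruction to extending bilinear forms [Pisier, 2012]. The norm $\gamma_2$, its behavior under tensor products and the constant $2/\sqrt3$ are known from Schur multipliers and communication complexity [Livshits, 1995; Lee *et al.*, 2008]. The upper bounds apply the smoothing argument behind the Steiner point (see [Bubeck *et al.*, 2020]) to the extension of a set function due to Lovász [1983].

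## 2 PRELIMINARIES

A *diagram* $G$ is a directed acyclic graph with endogenous nodes $X,Y,W_1,\dots,W_n$ and finitely many exogenous roots. Each endogenous node has a private exogenous parent. Further exogenous nodes may have several children, and $G$ is *Markovian* if there are none. We assume throughout that $Y$ is not an ancestor of $X$.

A *model* on $G$ specifies a domain for each node, independent laws for the exogenous nodes, and a measurable mechanism $f_V$ for each endogenous $V$. The mechanism is defined on the product of the parents' domains and may ignore some arguments. The variables $X,Y$ have domain $\mathbb R$, and $f_X,f_Y$ are bounded. In a *unit model*, $f_X$ and $f_Y$ take values in $[0,1]$.

The open paths are of two kinds. The *causal* paths $\Pi^c$ are the directed paths from $X$ to $Y$. The *spurious* paths $\Pi^s$ are the pairs $(a,b)$ of directed paths, called *arms*, that lead from a top node $T\ne X$ to $X$ and to $Y$ and share only $T$.

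For an exogenous $U_i$, let $L_i$ be the set of directed paths from $U_i$ to $X$. Let $R_i$ be the set of those from $U_i$ to $Y$ that avoid $X$. Each set has at most $2^n$ elements. The *sources* $U_1,\dots,U_k$ are the exogenous nodes for which both sets are nonempty.

A pair $(g,h)\in L_i\times R_i$ is a *spurious trek*. Cutting it at the last common node of $g$ and $h$ leaves a spurious path, written $\mathrm{path}(g,h)$. By acyclicity, common nodes occur in the same order on $g$ and $h$. Hence, for $(a,b)\in\Pi^s$,

$$\mathrm{path}(g,h)=(a,b)\iff a\text{ is a suffix of }g\text{ and }b\text{ is a suffix of }h.\tag{1}$$

Substituting the equations into one another expresses a variable as a tree of function evaluations. The occurrences of an ancestor in this tree correspond to the directed paths from that ancestor. *Replacing the ancestor along* a set $\pi$ of paths means changing exactly those occurrences.

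For a real matrix $M$, the norm $\gamma_2(M)$ is the least $c\ge0$ such that $M(g,h)=c\langle a_g,b_h\rangle$ for some Euclidean vectors of length at most one.

## 3 ADMISSIBLE DECOMPOSITIONS

This section describes the decompositions covered by our bounds. Proofs are deferred to Appendix 1.

**Definition 1 (Inert Path).** Let $V_0\to\cdots\to V_r$ be a directed path. In each $f_{V_j}$, $j\ge1$, fix all arguments except $V_{j-1}$, choosing the values separately for each $j$. The composition of the resulting functions is a *transfer map* of the path. The path is *inert* if all its transfer maps are constant. A spurious path is inert if one of its arms is.

**Definition 2 (Admissible Decomposition).** A decomposition on $G$ assigns to each model a number $\phi_l$ for every open path $l$. It is *admissible* if:

- **(A1)** $\sum_l\phi_l=\mathrm{Cov}(X,Y)$.
- **(A2)** $\phi_l=0$ whenever $l$ is inert.
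- **(A3)** If no mechanism depends on $Y$, then $\phi_l$ is linear in $f_Y$, the rest of the model being fixed. The same holds with $X$ in place of $Y$.

It is *monotone* if $\phi_g\ge0$ whenever $X\in\{0,1\}$ and all transfer maps of the causal path $g$ are nondecreasing.

Condition A2 and monotonicity are weak path-level forms of the criteria in [Miles, 2023; Díaz, 2024]. Condition A3 mirrors the bilinearity of covariance. For example, the explanations of salary and of bonus should add up to the explanation of total pay. We require neither identifiability nor symmetry, so $\phi$ may use the entire model.

For a set $S$ of open paths, write $\phi_S=\sum_{l\in S}\phi_l$. The *total through* $W$, written $\phi_W$, is the sum over all open paths containing $W$.

We next recall the construction of [Zhang and Bareinboim, 2018], with reference level $x^*=0$. Let $U_i^l,U_i^r$ be independent copies of each source. Define three random set functions:

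- $Y^c(\pi)$ is $Y$ with $X$ replaced by $0$ along $\pi\subseteq\Pi^c$.
- $X^i(\pi)$ is $X$ with $U_j$ replaced by $U_j^l$ everywhere for $j<i$, and $U_i$ replaced by $U_i^l$ along $\pi\subseteq L_i$.
- $Y^i(\pi)$ is defined likewise for $\pi\subseteq R_i$, using the copies $U^r_j$, under $do(X=0)$.

Given an order on a set $P$ and a function $F$ on its subsets, put $\Delta_gF=F(\pi\cup\{g\})-F(\pi)$, where $\pi$ is the set of predecessors of $g$.

**Definition 3 (Order Decomposition).** For fixed orders on $\Pi^c$ and on each $L_i$ and $R_i$, the causal and spurious terms are

$$\phi_g=-\mathrm{Cov}(X,\Delta_gY^c),\qquad \phi_l=\sum_{i=1}^k\ \sum_{\substack{(g,h)\in L_i\times R_i\\ \mathrm{path}(g,h)=l}}\mathrm{Cov}(\Delta_gX^i,\Delta_hY^i).\tag{2}$$

An *order decomposition* is the average of Eq. 2 over a distribution of orders that does not depend on the model. The averaged summands on the right are its *trek terms*.

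**Property 1.** *Every order decomposition is admissible and monotone.*

In a linear model the increments do not depend on the orders, so averaging preserves the agreement with Wright's rule.

## 4 BOUNDING CAUSAL TOTALS

Let $J_n$ be the Markovian diagram with all forward edges in the sequence $X,W_1,\dots,W_n,Y$. It has $2^n$ causal paths and no spurious ones. The familiar orders all behave badly on it.

**Property 2.** *On $J_n$ with $n\ge2$, each of the following order decompositions has a model with $X,Y\in\{0,1\}$ in which some $|\phi_W|$ is at least the stated value.*

| Order on $\Pi^c$ | Lower bound |
|---|---|
| Any fixed order | $(2^n-1)/(8n)$ |
| Depth-first from $X$, with children in uniformly random order | $2^{n-5}$ |
| Uniformly random (Shapley value) | $(2^{n/2}-1)/8$ |

The remedy is to let the intervention travel through the diagram at random speeds.

**Definition 4 (Delay Order).** Give each $W_j$ an independent delay $\tau_j$, uniform on $[0,1]$. Sort the causal paths by their arrival times $t_g=\sum_{W_j\in g}\tau_j$.

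**Theorem 1.** *(a) Suppose that every causal path of $G$ has at most $d$ intermediate nodes. Under the delay order, for every unit model and every $W$,*

$$\Big|\sum_{g\in\Pi^c:\,W\in g}\phi_g\Big|\le \frac d2\le\frac n2.$$

*(b) Every monotone admissible decomposition on $J_n$ has a unit model in which $\phi_W\ge n/192$ for some $W$.*

Part (a) holds because the total through $W_j$ is the average derivative, with respect to $\tau_j$, of a function whose range has length at most $d$. The number of paths does not enter.

## 5 BOUNDING SPURIOUS TOTALS

Whether $\mathrm{path}(g,h)$ contains $W$ depends jointly on $g$ and $h$. The following quantity measures the cost of this dependence.

**Definition 5 (Trek Norm).** For $S\subseteq\Pi^s$, let $M_{S,i}$ be the $L_i\times R_i$ matrix with entries $\mathbf 1\{\mathrm{path}(g,h)\in S\}$. For a set $S$ of spurious treks, use $\mathbf 1\{(g,h)\in S\}$ instead. The *trek norm* is

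$$\kappa(S)=\max_i\gamma_2(M_{S,i}),$$

with $\kappa(S)=0$ if there are no sources.

In the example of Sec. 1, take the private parent of $W_1$ as the source. Each side of a trek either skips $W_2$ or visits it. The paths through $W_1$ therefore have the matrix

$$E=\begin{pmatrix}1&1\\1&0\end{pmatrix}.\tag{3}$$

Although it is defined through treks, $\kappa$ also constrains decompositions that make no use of them.

**Theorem 2 (Lower Bound).** *For every diagram, every admissible $\phi$ and every $S\subseteq\Pi^s$, there is a model with $f_X,f_Y\in\{0,1\}$ and finite domains for $W_1,\dots,W_n$ such that*

$$|\phi_S|\ge\kappa(S)/8.$$

In the proof, one random bit is relayed along all directed paths in separate coordinates. If $X$ and $Y$ each read one coordinate, A1 and A2 determine the decomposition. By A3, these values must extend to a bilinear form on all mechanisms. Grothendieck's theorem shows that every such extension has norm at least a constant times $\kappa(S)$.

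A matching upper bound comes from sorting the paths by a Gaussian process built from an optimal factorization.

**Lemma 1.** *Let $P$ have $N\ge1$ elements and let $F:2^P\to[0,1]$. Let $(t_g)_{g\in P}$ be a centered Gaussian vector with almost surely distinct coordinates and variances at most $s^2>0$. Suppose that $t_g=\langle\xi,a_g\rangle+r_g$, where the vectors $a_g$ are fixed and $\xi$ is a standard Gaussian vector independent of $(r_g)$. If $P$ is sorted by $t$, then*

$$\Big\|\sum_g\mathrm E[\Delta_gF]\,a_g\Big\|^2\le16s^2\ln(\sqrt2N).$$

**Theorem 3 (Upper Bound).** *Let $S_1,\dots,S_m$ be sets of spurious paths or of spurious treks, and put $C=12k(n+1)(m+n+1)$. There is a distribution of orders on the $L_i$ and $R_i$, depending only on $G$ and these sets, such that in every unit model*

$$|\phi_{S_j}|\le C\,\kappa(S_j)\quad(1\le j\le m),\qquad |\phi_l|\le C\quad(l\in\Pi^s).$$

*For a set of treks, $\phi_{S_j}$ denotes the sum of its trek terms.*

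For any one set $S\subseteq\Pi^s$, the best worst-case bound among admissible decompositions thus lies between $\kappa(S)/8$ and $O(kn^2)\kappa(S)$.

## 6 THE OPTIMAL RATE

It remains to compute the trek norm of the paths through a variable. Let $K_n$ be the Markovian diagram with all forward edges in the sequence $W_1,\dots,W_n,X,Y$. Let $S_W$ be the set of spurious paths containing $W$, and $T_W$ the set of spurious treks visiting $W$.

**Lemma 2.** *In every diagram, $\kappa(S_W)\le(2/\sqrt3)^n$ and $\kappa(T_W)\le2/\sqrt3$. In $K_n$, $\kappa(S_{W_1})\ge(2/\sqrt3)^{n-1}$.*

**Theorem 4 (Optimal Rate).** *(a) Put $C=12k(n+1)(3n+1)$. Every diagram has an order decomposition such that, for all unit models and all $W\in\{W_1,\dots,W_n\}$,*

$$|\phi_W|\le\frac n2+C\Big(\frac2{\sqrt3}\Big)^n,\qquad|\phi_{T_W}|\le\frac{2C}{\sqrt3}.$$

*(b) Every admissible decomposition on $K_n$ has a model with $X,Y\in\{0,1\}$ in which*

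$$|\phi_{W_1}|\ge\frac18\Big(\frac2{\sqrt3}\Big)^{n-1}.$$

In that model $|\mathrm{Cov}(X,Y)|\le1/4$, so for large $n$ the total through $W_1$ is almost entirely cancelled by the remaining paths. The theorem also locates the difficulty. Totals over the causal paths or the treks through a variable admit polynomial bounds. Exponential growth becomes unavoidable when treks are merged into simple paths.

The randomization in part (a) is necessary.

**Property 3.** *For any fixed orders on $K_n$, there is a model with $X,Y\in\{0,1\}$ in which Eq. 2 gives $|\phi_{W_1}|\ge(2^{n-1}-1)/64$.*

A large trek norm also makes totals of ordinary size hard to learn.

**Corollary 1.** *Let $\phi$ be admissible and let $S\subseteq\Pi^s$ have $\kappa(S)\ge32$. There are two unit models with $\phi_S=1$ and $\phi_S=-1$ that differ only in $f_X$, by at most $16/\kappa(S)$ at every input. Distinguishing them with success probability $2/3$ requires observing the endogenous variables on at least $\kappa(S)/96$ independent units, even under adaptively chosen interventions on those variables.*

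## 7 CONCLUSIONS

We determined the worst-case size of spurious path totals up to a polynomial factor, in terms of a norm that depends only on the diagram (Thms. 2-3). For the total through a variable, the optimal rate among admissible decompositions is $(2/\sqrt3)^n$ (Thm. 4). For causal paths and monotone admissible decompositions it is linear (Thm. 1).

These are worst-case results, and the lower bounds use intermediate variables that carry exponentially many bits. We have not determined the optimal rates for bounded domains, or whether Thm. 1(b) holds without monotonicity. Our upper bounds concern the size of the terms and do not imply identifiability or efficient computation.

# Supplemental Material

## 1 PROOFS

Besides standard facts, we use two published results.

**Decomposition formula** [Zhang and Bareinboim, 2018, Thm. 5]. For any fixed orders, the terms in Eq. 2 sum to $\mathrm{Cov}(X,Y)$.

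**Grothendieck's theorem** [Pisier, 2012, Thm. 2.1]. Let $B$ be a bilinear form on the real functions on two finite sets, and let $\|B\|$ be its norm with respect to the supremum norms. There are probability measures $\lambda,\mu$ on the two sets such that, for all $F$ and $H$,

$$|B(F,H)|\le K_G\|B\|\,\|F\|_{L^2(\lambda)}\|H\|_{L^2(\mu)},\qquad K_G<1.79.$$

All lower bounds use the following construction.

**Relay models.** Let $Q$ be a source or $X$, and make it a fair bit. If $Q=X$, generate this bit from its private parent. Give each $W$ one binary coordinate $W[p]$ for every directed path $p$ from $Q$ to $W$ that has neither $X$ nor $Y$ as an intermediate node. If there is no such path, $W$ is constant.

Write $p^-$ for $p$ without its last node, and $A$ for the last node of $p^-$. The mechanism of $W$ sets $W[p]=A[p^-]$, where the coordinate of $Q$ for the trivial path is $\mathbf 1\{Q>0\}$. The remaining exogenous variables are ignored and have arbitrary fixed laws.

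In the same way, each such path $g$ from $Q$ to $X$ or $Y$ delivers the bit $A[g^-]$ to its endpoint. Let $x=(x_g)$ and $y=(y_h)$ be the vectors delivered to $X$ and $Y$. Without intervention, all these bits equal $Q$.

*Proof of Property 1.* The four conditions are preserved by averaging, so fix the orders. A1 is the decomposition formula.

The two evaluations in an increment $\Delta_g$ differ only along the branch $g$ of the evaluation tree, and all side inputs to that branch agree. If $g$ has an inert suffix, the increment is therefore zero. Together with Eq. 1, this gives A2.

If no mechanism depends on $Y$, every counterfactual of $Y$ is $f_Y$ evaluated at arguments that do not involve $f_Y$. The counterfactuals of $X$ do not involve $f_Y$ either. The same holds with the roles exchanged, which gives A3.

For monotonicity, $\Delta_gY^c$ is zero when $X=0$ and nonpositive when $X=1$. Hence $\phi_g=-(1-\mathrm EX)\,\mathrm E[\Delta_gY^c]\ge0$. □

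*Proof of Property 2.* Use the relay from $X$. Put $P=\Pi^c$ and $N=2^n$, and identify $y$ with the set of its nonzero coordinates. For $F:2^P\to\{0,1\}$, let $f_Y=F(P\setminus y)$. Then $\Delta_gY^c=X\Delta_gF$, so

$$\phi_W=-\tfrac14\sum_{g\ni W}\mathrm E[\Delta_gF].$$

*Fixed order.* Consecutive paths differ in some mediator. Thus for some $W$, membership changes at least $(N-1)/n$ times along the order. Let $F(\emptyset)=0$, and let $F$ on the first $j$ paths indicate whether the $j$th contains $W$. The sum counts the maximal runs of paths containing $W$. There are at least $(N-1)/(2n)$ of these.

*Depth-first order.* Take $W=W_n$. The paths through $W_{n-1}$ form $2^{n-2}$ pairs whose members differ only in $W_n$. The members of a pair are consecutive, and each comes first with probability $1/2$. Let $F(\pi)=1$ exactly when $\pi$ contains the longer but not the shorter member of some pair. The sum is $2^{n-3}$.

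*Uniform order.* Fix any $W$ and put $r=N/2$. Let $F(\pi)$ indicate that more than half the paths in $\pi$ contain $W$. A path through $W$ has increment one when the two counts were tied just before it, and zero otherwise. After a tie, the next path contains $W$ with probability $1/2$. The sum is therefore

$$\frac12\sum_{j=0}^{r-1}\frac{\binom{2j}{j}\binom{2r-2j}{r-j}}{\binom{2r}{r}}=\frac12\Big(\frac{4^r}{\binom{2r}{r}}-1\Big)\ge\frac{\sqrt{\pi r}-1}{2}\ge\frac{\sqrt N-1}2.\qquad\square$$

The upper bounds rest on the next lemma.

**Lemma 3.** *Let $F:2^P\to[0,1]$. There is a Lipschitz function $\Lambda:\mathbb R^P\to\mathbb R$ such that:*

1. *if $t$ has distinct coordinates, then $\Lambda$ is linear near $t$ and $\partial\Lambda/\partial t_g=\Delta_gF$ for the increasing order of $t$;*
2. *$|\Lambda(t)|\le2\|t\|_\infty$;*
3. *on $[0,d]^P$, the values of $\Lambda$ lie in an interval of length $d$.*

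*Proof.* Put $\bar F=F-\frac12$. For any $T\ge\|t\|_\infty$, define

$$\Lambda(t)=T\big(\bar F(P)+\bar F(\emptyset)\big)-\int_{-T}^T\bar F(\{g:t_g\le u\})\,du.$$

This does not depend on $T$. Changing $t$ to $t'$ changes the integrand by at most one, on a set of measure at most $\|t-t'\|_1$. So $\Lambda$ is Lipschitz.

For distinct coordinates, summation by parts gives $\Lambda(t)=\sum_gt_g\Delta_gF$, which proves (1). Taking $T=\|t\|_\infty$ proves (2). For $t\in[0,d]^P$, taking $T=d$ gives

$$\Lambda(t)=d\bar F(P)-\int_0^d\bar F(\{g:t_g\le u\})\,du,$$

which proves (3). □

*Proof of Theorem 1.* (a) Distinct causal paths have distinct sets of intermediate nodes, so their arrival times are almost surely distinct. Fix the exogenous values and apply Lem. 3 to $F=Y^c$. Integrating over $\tau_j$ gives

$$\mathrm E_\tau\sum_{g\ni W_j}\Delta_gY^c=\mathrm E_\tau\frac{\partial\Lambda(t)}{\partial\tau_j}=\mathrm E_\tau\big[\Lambda|_{\tau_j=1}-\Lambda|_{\tau_j=0}\big]\in[-d,d].$$

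The standard deviation of $X$ is at most $1/2$, so Cauchy-Schwarz gives the claim.

(b) Use the relay from $X$, and identify the causal paths with $P=\{0,1\}^n$ through their sets of mediators. Put $N=2^n$. Regard $y$ as a subset of $P$, and write $\phi_g(F)$ for the term when $f_Y=F(y)$. By A3 this is linear in $F$. By A1,

$$\sum_g\phi_g(F)=\tfrac14\big(F(P)-F(\emptyset)\big).$$

A transfer map of $g$ can change only the coordinate $y_g$. By monotonicity, $\phi_g(F)\ge0$ whenever $F(\pi\cup\{g\})\ge F(\pi)$ for all $\pi\not\ni g$.

Let $c(\pi)\in[0,1]^n$ be the mean of the points of $\pi$, with $c(\emptyset)=0$. Denote its coordinate functions by $c^1,\dots,c^n$. For an enumeration $g_1,g_2,\dots$ of $\pi$, let $c_j$ be the mean of the first $j$ points, and put $\delta_j=c_j-c_{j-1}$. Let $D(\pi)$ be the minimum of $\sum_j\langle g_j,\delta_j\rangle$ over all enumerations of $\pi$.

Appending $g\notin\pi$ to an optimal enumeration shows that

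$$D(\pi\cup\{g\})-D(\pi)\le\langle g,\,c(\pi\cup\{g\})-c(\pi)\rangle.$$

Hence $\phi_g(\langle g,c\rangle-D)\ge0$. Summing over $g$ gives

$$\sum_{i=1}^n\phi_{W_i}(c^i)\ge D(P)/4.$$

Each $c^i$ defines a unit model, so it suffices to show that $D(P)\ge n^2/48$.

Fix an enumeration of $P$. We have $g_j=c_j+(j-1)\delta_j$, and

$$\sum_j\langle c_j,\delta_j\rangle=\tfrac12\|c_N\|^2+\tfrac12\sum_j\|\delta_j\|^2\ge0.$$

The sums of squares $q_j=\sum_{r\le j}\|g_r-c_j\|^2$ satisfy $q_j-q_{j-1}=j(j-1)\|\delta_j\|^2$. Therefore

$$\sum_j\langle g_j,\delta_j\rangle\ge\sum_{j=1}^N\frac{q_j-q_{j-1}}j\ge\sum_{j=1}^N\frac{q_j/j}{j+1}.\tag{4}$$

Since the points are binary, $q_j/j=n/4-\|c_j-\frac12\mathbf 1\|^2$. A Bernoulli variable with mean $p$ has entropy at most $\ln2-2(p-\frac12)^2$. Subadditivity of entropy, applied to a uniform point of $\{g_1,\dots,g_j\}$, gives $\ln j\le\ln N-2\|c_j-\frac12\mathbf 1\|^2$. Thus

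$$q_j/j\ge w(j),\qquad w(s):=\max\{0,\ \tfrac n4-\tfrac12\ln(N/s)\}.$$

For $j\ge2$ and $s\in[j-1,j]$, we have $w(s)\le w(j)$ and $j+1\le3s$. Since $\ln N>n/2$, the right side of Eq. 4 is at least

$$\frac13\int_1^N\frac{w(s)}s\,ds=\frac13\int_0^{n/2}\Big(\frac n4-\frac u2\Big)du=\frac{n^2}{48}.\qquad\square$$

*Proof of Theorem 2.* Assume $\kappa(S)>0$, and use the relay from a source $U_i$ attaining $\kappa(S)$. For real functions $F$ on $\{0,1\}^{L_i}$ and $H$ on $\{0,1\}^{R_i}$, let $B(F,H)$ be the value of $\phi_S$ when $f_X=F(x)$ and $f_Y=H(y)$. No mechanism depends on $X$ or $Y$, so $B$ is bilinear by A3.

Take $F=\chi_g:=2x_g-1$ and $H=\chi_h:=2y_h-1$. Then $X=Y=2U_i-1$, so the covariance is one. Every causal path is inert, because no mechanism depends on $X$.

The mechanism of $X$ reads one coordinate of the penultimate node of $g$. That coordinate reads one coordinate of the preceding node of $g$, and so on back to $U_i$. A directed path into $X$ that is not inert must therefore be a suffix of $g$. Likewise, a directed path into $Y$ that is not inert must be a suffix of $h$. By Eq. 1, every open path other than $\mathrm{path}(g,h)$ is inert. Conditions A1 and A2 now give

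$$B(\chi_g,\chi_h)=M_{S,i}(g,h).\tag{5}$$

Apply Grothendieck's theorem. Since $\chi_g$ takes the values $\pm1$, the functional $B(\chi_g,\cdot)$ has norm at most $K_G\|B\|$ on $L^2(\mu)$. Let $a_g$ represent it. Then $M_{S,i}(g,h)=\langle a_g,\chi_h\rangle_{L^2(\mu)}$, and each $\chi_h$ has norm one. Hence $\kappa(S)\le K_G\|B\|$.

The norm $\|B\|$ is attained at functions with values $\pm1$. Each of these is a difference of two $\{0,1\}$-valued functions. One of the four resulting pairs has

$$|B(F,H)|\ge\frac{\kappa(S)}{4K_G}>\frac{\kappa(S)}8.\qquad\square$$

*Proof of Lemma 1.* Take $\Lambda$ from Lem. 3. Given $(r_g)$, the map $\xi\mapsto\Lambda(t)$ is Lipschitz, and its gradient is almost surely $\sum_g(\Delta_gF)a_g$. For a unit vector $v$, Gaussian integration by parts gives

$$\Big\langle v,\sum_g\mathrm E[\Delta_gF]a_g\Big\rangle=\mathrm E[\langle v,\xi\rangle\Lambda(t)]\le\big(\mathrm E\Lambda(t)^2\big)^{1/2}\le2\big(\mathrm E\|t\|_\infty^2\big)^{1/2}.$$

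Each coordinate satisfies $\mathrm E\exp(t_g^2/(4s^2))\le\sqrt2$. By Jensen's inequality, $\exp(\mathrm E\|t\|_\infty^2/(4s^2))\le\sqrt2N$. Combining the two bounds proves the lemma. □

*Proof of Theorem 3.* Fix a source $U_i$. Write $M_{S_j,i}(g,h)=\kappa(S_j)\langle a_g^j,b_h^j\rangle$, with all vectors of length at most one. Sort $L_i$ by

$$t_g=\sum_{j=1}^m\langle\xi_j,a_g^j\rangle+\sum_{p\text{ a suffix of }g}\eta_p.$$

Here suffixes have at least one edge, and the vectors $\xi_j$ and scalars $\eta_p$ are independent standard Gaussians. The variance of $t_g$ is at most $m+n+1$. The variable $\eta_g$ occurs only in $t_g$, so ties have probability zero. Sort $R_i$ in the same way, using the $b_h^j$ and fresh Gaussians.

Let $\alpha_g$ and $\beta_h$ be the averages of $\Delta_gX^i$ and $\Delta_hY^i$ over these orders. They are functions of the exogenous variables and their copies. The two orders are independent, so the trek term of $(g,h)$ is $\mathrm{Cov}(\alpha_g,\beta_h)$.

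Put $A=\sum_g\alpha_ga_g^j$ and $A'=\sum_h\beta_hb_h^j$. The source $U_i$ contributes

$$\kappa(S_j)\,\mathrm E\langle A-\mathrm EA,\ A'-\mathrm EA'\rangle\tag{6}$$

to $\phi_{S_j}$. For every value of the exogenous variables and their copies, Lem. 1 with $\xi=\xi_j$ gives

$$\|A\|^2\le16(m+n+1)\ln(\sqrt2\cdot2^n)\le C/k.$$

The same bound holds for $\|A'\|^2$. By Cauchy-Schwarz, Eq. 6 has magnitude at most $\kappa(S_j)C/k$. Summing over the sources proves the first claim.

For a single path $l=(a,b)$, Eq. 1 factors its matrix as

$$\mathbf 1\{a\text{ is a suffix of }g\}\cdot\mathbf 1\{b\text{ is a suffix of }h\}.$$

If this matrix is nonzero, repeat the argument with the one-dimensional Gaussians $\eta_a$ and $\eta_b$. This gives $|\phi_l|\le C$. □

*Proof of Lemma 2.* Index the matrix $E$ of Eq. 3 by $\{0,1\}$. Take planar unit vectors $a_1,b_0,a_0,b_1$ at the angles $0^\circ,30^\circ,60^\circ,90^\circ$. Then $E(u,v)=\frac2{\sqrt3}\langle a_u,b_v\rangle$, so $\gamma_2(E)\le2/\sqrt3$.

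Permuting, repeating or deleting rows and columns cannot increase $\gamma_2$. Taking tensor products of the vectors shows that $\gamma_2$ is submultiplicative under entrywise products.

Fix a topological order. The path of a trek contains $W$ exactly when the trek visits $W$ and has no common node later than $W$. Thus

$$M_{S_W,i}(g,h)=\mathbf 1\{W\in g\text{ or }W\in h\}\prod_{W_j\text{ later than }W}\mathbf 1\{W_j\notin g\text{ or }W_j\notin h\}.$$

There are at most $n$ factors, each obtained from $E$ by the operations above. The first factor is $M_{T_W,i}$. This proves both upper bounds.

For the lower bound, let $M$ be square and let $D$ be diagonal with Frobenius norm one. The inequality $\|AB\|_{\rm tr}\le\|A\|_F\|B\|_F$, applied to an optimal factorization, gives

$$\|DMD\|_{\rm tr}\le\gamma_2(M).\tag{7}$$

In $K_n$, take the private parent of $W_1$ as the source. Both $g$ and $h$ correspond to subsets of $\{W_2,\dots,W_n\}$, and $\mathrm{path}(g,h)$ contains $W_1$ exactly when these subsets are disjoint. The matrix is therefore $E^{\otimes(n-1)}$.

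For $D_0=\mathrm{diag}(\sqrt{2/3},\sqrt{1/3})$, the eigenvalues of $D_0ED_0$ are $\frac13\pm\frac1{\sqrt3}$. Its trace norm is $2/\sqrt3$. The trace norm is multiplicative under tensor products, so Eq. 7 with $D=D_0^{\otimes(n-1)}$ completes the proof. □

*Proof of Theorem 4.* For (a), use the delay order on $\Pi^c$, and the orders of Thm. 3 for the $2n$ sets $S_W$ and $T_W$. Then apply Thm. 1(a) and Lem. 2. For (b), no causal path of $K_n$ contains $W_1$, so Thm. 2 and Lem. 2 apply to $\phi_{W_1}$. □

*Proof of Property 3.* Use the relay from the private parent $U$ of $W_1$. All other sources have zero increments. Put $N=2^{n-1}$, and let $M$ be $E^{\otimes(n-1)}$ with its rows and columns in the given orders.

For $1\le j<N$, let $f_X$ equal $F_j$ when $x$ is the indicator of the first $j$ paths. Let it be zero elsewhere, and put $F_0=F_N=0$. The increment of the $j$th path is then

$$(F_j-F_{j-1})\,\mathbf 1\{U=0,\ U^l=1\}.$$

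Define $f_Y$ from numbers $H_r$ in the same way. The two indicators have covariance $\frac18-\frac1{16}=\frac1{16}$. Summation by parts gives

$$\phi_{W_1}=\frac1{16}\sum_{j,r=1}^{N-1}F_jH_rD_{jr},\qquad D_{jr}=M_{jr}-M_{j+1,r}-M_{j,r+1}+M_{j+1,r+1}.$$

The difference of two distinct rows of $M$ is zero in the column of the empty set and nonzero in some singleton column. So every row of the integer matrix $D$ is nonzero.

For independent uniform signs $H_r$, it follows that $\mathrm E|\sum_rD_{jr}H_r|\ge1$ for each $j$. Some signs $F_j,H_r$ therefore make the double sum at least $N-1$. Splitting them into $\{0,1\}$-valued parts loses a factor of at most four. □

*Proof of Corollary 1.* Run the proof of Thm. 2 with the private parent $U_X$ of $X$ uniform on $[\frac14,\frac34]$. It gives binary $F,H$ such that $K=B(F,H)$ satisfies $|K|\ge\kappa(S)/8\ge4$. Set

$$f_X=U_X\pm F(x)/K,\qquad f_Y=H(y).$$

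Both are unit models. With $f_X=U_X$ all open paths are inert, so A2 and A3 give $\phi_S=\pm1$.

Under any intervention, the two laws of the endogenous variables are within total variation distance $4/|K|\le32/\kappa(S)$. Coupling the units one at a time bounds the distance after $T$ adaptive observations by $32T/\kappa(S)$. Success probability $2/3$ in both models requires a distance of at least $1/3$. □

## 2 EXAMPLES

### 2.1 LINEAR MODELS

Suppose that all variables, including the exogenous ones, lie in $[0,1]$. Suppose also that each mechanism is an affine map from the unit cube into $[0,1]$. The absolute coefficients entering any node then sum to at most one.

Place tokens at $X$ and $Y$. Repeatedly move the token that is later in a topological order to one of its parents, with probability equal to the absolute coefficient. Halt with the remaining probability, or when the tokens meet.

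The tokens trace a given open path with probability equal to the absolute product of its coefficients, and these events are disjoint. Wright's term is the product of the coefficients times the variance of the top node ($X$ for a causal path). That variance is at most $1/4$. The absolute terms therefore sum to at most $1/4$.

### 2.2 SPARSE DIAGRAMS

Let $W_1$ point to the first of $r$ layers of three nodes each. Connect consecutive layers completely, and let the last layer point to $X$ and $Y$. Every node has at most three endogenous parents.

The paths through $W_1$ have the matrix $(\mathbf 1\mathbf 1^\top-I_3)^{\otimes r}$. The eigenvalues of each factor are $2,-1,-1$, so Eq. 7 with uniform weights gives $\kappa(S_{W_1})\ge(4/3)^r$. By Thm. 2, exponential totals are unavoidable at bounded degree too.

### 2.3 POSITIVE DISTRIBUTIONS

Thm. 2 does not depend on configurations of probability zero. In the relay, use the private parents to flip each coordinate independently with probability $\varepsilon\in(0,\frac12)$. The law of $(W_1,\dots,W_n)$ then has full support.

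The same paths remain inert, so the right side of Eq. 5 is multiplied by $\mathrm{Cov}(\chi_g,\chi_h)$. This factor tends to one as $\varepsilon\to0$. Since $\gamma_2$ is continuous and $4K_G<8$, the bound $\kappa(S)/8$ persists for sufficiently small $\varepsilon$.
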